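\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{{\bf x}}
\newcommand{\Z}{{\bf z}}
\newcommand{\fma}{{\tt fma}}

\title{Hessian Accumulation and Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of a composite function can be assembled from the derivatives of
its layers in many ways and at very different costs.
{\sc Hessian Accumulation} asks whether a given number of fused multiply-add
operations suffices. Naumann and Burela derived its NP-completeness from that
of {\sc Ensemble Computation}. We give a short proof directly from
{\sc Vertex Cover}. It uses one quadratic form in rescaled variables, hence
two layers and a single output. All nonzero data lie between one and two,
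which makes additions useless. Arithmetic is exact over the rationals. For
membership in NP, but not for hardness, intermediate results are required to
have polynomial length.
\end{abstract}

\section{Motivation and Introduction} \label{sec:intro}

Let $F=F_q\circ\cdots\circ F_1$ be composed of twice differentiable
{\em elemental functions} $F_i:\R^{n_{i-1}}\to\R^{n_i}$, and fix an argument
$\X$. Write $F'_i$ and $F''_i$ for the Jacobian and the Hessian of $F_i$ at
the point to which the preceding layers map $\X$. The Jacobian $J_i$ and the
Hessian $H_i$ of $F_i\circ\cdots\circ F_1$ at $\X$ satisfy $J_1=F'_1$,
$H_1=F''_1$ and, by the chain rule,
\begin{equation} \label{eq:chain}
\begin{split}
J_i&=F'_i\cdot J_{i-1},\\
[H_i]_{\delta,\alpha,\beta}
&=\sum_{\mu}[F'_i]_{\delta,\mu}[H_{i-1}]_{\mu,\alpha,\beta}
+\sum_{\mu,\nu}[F''_i]_{\delta,\mu,\nu}[J_{i-1}]_{\mu,\alpha}[J_{i-1}]_{\nu,\beta}.
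\end{split}
\end{equation}
The aim is to obtain $F''=H_q$ with few {\em fused multiply-add} (\fma)
operations.

The $F'_i$ and $F''_i$ are given as arrays of rational numbers in binary. A
{\em program} is a sequence of {\em steps}, each of which computes
$r\cdot s+t$ exactly from available values $r,s,t$. A value is
{\em available} if it is $0$, $1$, a given entry, or the result of an earlier
step. A program {\em evaluates} $F''$ if all entries of $F''$ are available at
its end. It need not follow Equation~(\ref{eq:chain}).

Membership in NP calls for a convention on the length of numbers, since
repeated squaring makes them exponentially long. For input of size $N$ we
admit programs whose results have at most $cN^2$ bits. The constant $c\ge1$ is
chosen large enough to admit the direct evaluation of
Equation~(\ref{eq:chain}); see Section~\ref{sec:proof}. Any larger polynomial
would serve equally well. Naumann and Burela \cite{NB21} leave the arithmetic
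model implicit and verify a solution by counting its operations. With the
above conventions their problem and their theorem read as follows.

\begin{defn}[{\sc Hessian Accumulation}]
For a function $F=F_q\circ\cdots\circ F_1$ with given $F'_i$ and $F''_i$ and
for an integer $k\ge0$, decide whether some admitted program of at most $k$
steps evaluates $F''$.
\end{defn}

\begin{theorem} \label{thm:main}
{\sc Hessian Accumulation} is NP-complete. It is NP-hard already for $q=2$
and $n_q=1$, with or without the bound on the length of results.
\end{theorem}

The proof in \cite{NB21} starts from {\sc Ensemble Computation}, the problem
of building given sets by few disjoint unions. It pads the sets to equal size,
replaces their elements by primes, and spreads these over a chain of diagonal
layers. Unique factorization then translates multiplications back into unions.
Steps that use their addition are not considered, although they can matter.

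\paragraph*{Example} The set $\{2,3,5\}$ takes two unions to build. The
corresponding function in \cite{NB21} has $F''_1=2$, $F'_2=3$, $F'_3=5$ and
$F''=30$. The single step $5\cdot5+5$ evaluates this Hessian. Our choice of
numbers will exclude such shortcuts.

\medskip
The use of {\sc Ensemble Computation} in this area goes back to Naumann's work
on Jacobians \cite{Nau08}; see \cite{Nau23} for derivatives of arbitrary
order. Its hardness is due to Garey and Johnson \cite[Section~3.2.2]{GJ79},
who reduce from {\sc Vertex Cover} and normalize an optimal solution by an
exchange argument. We borrow their gadget, which joins one common element to
the two endpoints of each edge, and their operation budget. The gadget has
also been used for linear programs with cancellation \cite{BMP08} and for
shift-add programs \cite{FCLS26}. Bentert et al.\ \cite{BCDMS25} reduce
{\sc Vertex Cover} to Jacobian accumulation with independent entries, where
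programs are restricted to vertex elimination.

The simplification offered here rests on two observations. The Hessian of a
rescaled quadratic form already is the gadget, and numbers between one and two
cannot usefully be added. The intermediate problem, the padding, the chain of
diagonal layers and the exchange argument are no longer needed.

Section~\ref{sec:proof} contains the entire proof of Theorem~\ref{thm:main}.
Two variants are stated in Section~\ref{sec:further} and proved in the
appendix; the main proof does not depend on them. Section~\ref{sec:concl}
concludes.

\section{Complexity Analysis} \label{sec:proof}

{\sc Vertex Cover} asks, for a simple graph $(V,E)$ and an integer $K\ge0$,
whether some set of at most $K$ vertices contains an endpoint of every edge.
It is NP-complete \cite{Karp72}. We may assume $V=\{1,\ldots,n\}$ and
$E\neq\emptyset$.

\paragraph*{Reduction} Let $p_0<\cdots<p_n$ be the first $n+1$ primes from $7$
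onwards. They are found in polynomial time, as $p_n=O(n\log n)$ by Chebyshev's
bound. The numbers $a_i=p_i/(p_i-1)$ have two properties.
\begin{enumerate}
\item[(P1)] Each exceeds $1$, and a product of at most four of them is at most
$(7/6)^4<2$.
\item[(P2)] A product of the $a_i$ determines its factors and their
multiplicities.
\end{enumerate}
To see (P2), cancel the common factors of two equal products. If any factor
remains, take the remaining $a_i$ with the largest $p_i$. It occurs on one
side only, and the prime $p_i$ exceeds all other remaining numerators and all
remaining denominators. So the two sides cannot be equal.

Set $k=|E|+K$ and $F=F_2\circ F_1$, where
\[
F_1(\X)=(a_1x_1,\ldots,a_nx_n),\qquad
F_2(\Z)=a_0\sum_{uv\in E}z_uz_v .
\]
At $\X=0$ both $F''_1$ and $F'_2$ vanish, $F'_1$ is diagonal with entries
$a_1,\ldots,a_n$, and $F''_2$ is $a_0$ times the adjacency matrix of the
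graph. The values available at the start are therefore
$0,1,a_0,\ldots,a_n$. The nonzero entries of $F''$ are
\[
h_{uv}=a_0a_ua_v\qquad(uv\in E).
\]

\paragraph*{From a Cover to a Program} Given a cover $C$ with $|C|\le K$,
compute $a_0a_v$ for each $v\in C$. One further multiplication per edge yields
$h_{uv}$. This takes at most $k$ steps, and no result has more than $N$ bits.

\paragraph*{From a Program to a Cover} Take a program of at most $k$ steps
that evaluates $F''$, with results of any length. Delete every step whose
result was already available. Each remaining step $r\cdot s+t$ has
$r\cdot s\ne0$.

By induction, every nonzero available value is at least $1$. A step with
$t\ne0$ therefore has a result of at least $2$. Thus a step with a result
below $2$ is a multiplication $r\cdot s$, and $1<r,s<2$ because its result is
new. By induction again, every available value strictly between $1$ and $2$ is
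a product of the $a_i$.

By (P1) and (P2), the $h_{uv}$ lie below $2$, are distinct, and are not
available at the start. They occupy $|E|$ steps, which leaves at most $K$
other steps. The step for $h_{uv}$ multiplies two nonempty products of the
$a_i$, so by (P2) one of its operands is
\[
a_0a_u,\qquad a_0a_v\qquad\text{or}\qquad a_ua_v .
\]
This operand is neither available at the start nor an entry of $F''$. It is
the result of one of the other steps. For each of those steps whose result has
the form $a_ia_j$ with $i<j$, select the vertex $j$. At most $K$ vertices are
selected, and they include an endpoint of every edge. This proves NP-hardness.

\paragraph*{Membership in NP} Direct evaluation of Equation~(\ref{eq:chain})
takes polynomially many steps. Each of its results is a sum of $2^{O(N)}$
products of at most $2q$ given entries. These products have the common
denominator $\Delta^{2q}$, where $\Delta\le2^N$ is the product of all given
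denominators. As $q\le N$, each result has $O(N^2)$ bits, which fixes $c$. If
$k$ is at least the length of this program, accept. Otherwise guess a program
of at most $k$ steps and run it, rejecting any result that is too long. Accept
if it makes all entries of the directly evaluated $F''$ available. \qed

\paragraph*{Example} For the path with edges $12$ and $23$ we have
$(a_0,a_1,a_2,a_3)=(\frac76,\frac{11}{10},\frac{13}{12},\frac{17}{16})$ and
\[
F''=\begin{pmatrix}
0&a_0a_1a_2&0\\
a_0a_1a_2&0&a_0a_2a_3\\
0&a_0a_2a_3&0
\end{pmatrix}.
\]
The cover $\{2\}$ gives the optimal program $r=a_0\cdot a_2$,
$h_{12}=r\cdot a_1$, $h_{23}=r\cdot a_3$ with $|E|+1=3$ steps.

\section{Further Results} \label{sec:further}

The program built from a cover uses multiplications only, and it is correct
for all $\X$ and all values of the $a_i$. The converse direction assumes none
of this. Hence the reduction remains valid if any of these properties is
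demanded of a program. In particular it covers the purely multiplicative
programs considered in \cite{NB21}.

The reduction in \cite{NB21} relies on equalities among the given entries. So
does ours, since $a_0$ is repeated in $F''_2$. A third layer removes this
repetition. The sharing needed for hardness is supplied by the chain rule
itself, which uses the inner Jacobian twice.

\begin{theorem} \label{thm:indep}
{\sc Hessian Accumulation} remains NP-complete for $q=3$ and $n_q=1$ when the
nonzero given entries are distinct and multiplicatively independent. Here the
two entries of a symmetric pair in an elemental Hessian count as one.
\end{theorem}

The argument in Section~\ref{sec:proof} uses the absence of negative values.
If the entries are symbolic, the same reduction also withstands subtraction
and cancellation.

\begin{theorem} \label{thm:symb}
Let the nonzero given entries be indeterminates, not necessarily distinct. Let
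all real constants be available, and require programs to produce the entries
of $F''$ as polynomials. Then it is NP-hard to decide whether $k$ steps
suffice, even for $q=2$ and $n_q=1$.
\end{theorem}

\section{Conclusion and Outlook} \label{sec:concl}

Rescaling the variables of a quadratic form is enough to make
{\sc Hessian Accumulation} hard. For the form attached to a graph, the optimal
\fma\ count is the number of edges plus the size of a smallest vertex cover.
We make no claim about membership in NP when results may have unbounded
length, or in the symbolic model of Theorem~\ref{thm:symb}. In both settings
the check used above turns into an identity test for straight-line programs,
which would need a separate treatment.

\appendix

\section{Independent Entries} \label{app:indep}

We prove Theorem~\ref{thm:indep}; only hardness remains to be shown. Use $|E|$
further primes to define numbers $b_e$, $e\in E$, in the same way as the
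$a_i$. Properties (P1) and (P2) hold for the enlarged family. Keep $F_1$, and
set
\[
F_2(\Z)=\sum_{uv\in E}b_{uv}z_uz_v,\qquad F_3(w)=a_0w,\qquad k=2|E|+K .
\]
At $\X=0$ each $a_i$ occurs once among the given entries, each $b_e$ occurs as
one symmetric pair, and all other given entries vanish. The nonzero entries of
$F''$ are $h_e=a_0a_ua_vb_e$ for $e=uv\in E$. A cover $C$ yields a program of
$|C|+2|E|$ steps: compute $a_0a_v$ for $v\in C$, then spend two
multiplications on each edge.

Conversely, take a program of at most $k$ steps that evaluates $F''$, and
delete redundant steps as in Section~\ref{sec:proof}. Since $h_e<2$, the
argument given there shows that $h_e$ is computed by a binary tree of
multiplications with the four leaves $a_0,a_u,a_v,b_e$. Its three inner nodes
are distinct results of the program. Call such a node {\em private} unless it
is $a_0a_u$ or $a_0a_v$. A private node contains $b_e$, or both $a_u$ and
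$a_v$, so it occurs in the tree of no other edge. The products $a_0a_u$ and
$a_0a_v$ cannot both occur in the tree, because their sets of leaves are
neither nested nor disjoint. Every edge thus has at least two private nodes.

Let $S$ be the set of vertices $v$ for which $a_0a_v$ is computed, and let
$E'$ be the set of edges with no endpoint in $S$. Each edge in $E'$ has three
private nodes. Counting steps gives $2|E|+|E'|+|S|\le k$, that is,
$|E'|+|S|\le K$. Adding one endpoint of each edge in $E'$ to $S$ yields the
required cover. \qed

\section{Cancellation} \label{app:symb}

We prove Theorem~\ref{thm:symb} by the classical method of eliminating
operations through substitution. Use the instance of Section~\ref{sec:proof}
with indeterminates $a_0,\ldots,a_n$. A cover yields a program as before.

Conversely, take a program of at most $|E|+K$ steps that produces all
$h_{uv}$. For each edge $uv$, mark one step with result $h_{uv}$. At most $K$
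steps stay unmarked. Call a polynomial {\em simple} if it lies in $\R[a_0]$ or
equals $a_v$ for some $v\in V$. We go through the steps in order and maintain
a set $C\subseteq V$ such that all values available so far become simple when
$a_v=0$ is substituted for every $v\in C$. This holds at the start with
$C=\emptyset$, and enlarging $C$ keeps simple values simple. Let $r,s,t$ be
the operands of the next step after the current substitution.

Suppose that the step is unmarked. If $r$ or $s$ equals some $a_v$ with
$v\in V$, add one such $v$ to $C$. The product then vanishes, and the result
is simple. Otherwise $r\cdot s\in\R[a_0]$. If $t=a_v$ with $v\in V$, add $v$
to $C$. Whether or not this was necessary, the result now lies in $\R[a_0]$.

Suppose that the step is marked for $uv$. Regard $r\cdot s+t$ as a polynomial
in $a_1,\ldots,a_n$ over $\R[a_0]$. Its coefficient of $a_ua_v$ is $0$ or $1$,
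whereas that of $h_{uv}$ is $a_0$. The substitution must therefore have
changed $h_{uv}$. Hence $u$ or $v$ already lies in $C$, and the result becomes
$0$, which is simple.

At the end $C$ covers every edge, and $|C|\le K$. \qed

\end{document}
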